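# Gradient Orthogonalization on a Dependent Minibatch: Free Regular Spectra and Exponential Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the isotropic curvature model, Zeng showed that exact optimality of a polar (Muon) step requires an exponentially steep penalty, or an exponentially large batch, whenever the limiting gradient spectrum is not flat. The batch bound assumes that the gradient is independent of the inputs. We allow arbitrary dependence. The exponential cost can then be avoided if and only if the limiting singular value distribution is free regular, that is, the law of a free subordinator. For every other spectrum we prove an exponential lower bound that holds simultaneously for all choices of singular vectors. We also determine the least one-step gain gap that dependence permits at subexponential slopes. Near the flat spectrum our exponent is sharp to leading order. For two equal blocks, exactly the fraction $1-64/(9\pi^2)\approx0.28$ of Zeng's exponent and gain gap survives in this limit. The main tool is a dimension-free transport inequality for the eigenvalues of weighted Wishart matrices.

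## 1 Exact Optimality When the Minibatch Determines the Gradient

The inputs that produce a layer's gradient are also the inputs that its update displaces. This dependence can align the gradient with the batch, and the alignment can favor a polar update. We ask how large that advantage can be.

Let $v_1,\dots,v_N$ be independent and uniform on the unit sphere of $\mathbb R^n$. A *gradient* is a matrix $G\in\mathbb R^{m\times n}$ of full column rank and nuclear norm one, with polar decomposition $G=PS$. On this batch, the model of Su (2025) assigns to an update $Q$ the loss

$$J(Q)=-\langle G,Q\rangle+\frac1N\sum_{i=1}^N H(\|Qv_i\|_2).\tag{1}$$

Unless stated otherwise, $H(r)=B(r-1)_+$ with $B\ge1$. The best gain on the polar ray is then one, attained at $Q=P$. Write $V=-\inf_QJ(Q)$ for the unrestricted gain. Let $B_{\min}$ be the least slope at which $P$ minimizes $J$, or $+\infty$ if there is none.

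The *profile* $[M]$ of a positive semidefinite $n\times n$ matrix is the step function equal to its $i$th largest eigenvalue on $((i-1)/n,i/n]$. The profile of a gradient is $a_n=[nS]$. A *spectrum* is a nonincreasing function $a:(0,1)\to[0,\infty)$ with $\int a=1$. Unmarked integrals and function norms refer to Lebesgue measure on $(0,1)$.

**What is already known about the threshold?** Su (2025) proved that a sufficiently sharp kink makes the polar step optimal for the spherical population. Xu (2026) characterized optimality for random input radii. Zeng (2026, Thm. 3.1) found the population threshold up to universal constants. Its exponential rate in $n$ is

$$d(a)=-\tfrac12\int\log a .$$

The same rate governs the batch size at which some finite slope suffices, provided that $G$ is independent of the batch (Zeng, 2026, Cor. K.1). At diverging subexponential slopes, the population gain for a bounded spectrum tends to $\|a\|_2$ (ibid., Thms. E.1 and I.1). Zeng notes that a gradient computed on the same batch falls outside the sample bound. We know of no earlier threshold for that case.

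**Which spectra can escape the exponential cost?** Define $\beta(a)$ as the infimum of the $b>0$ for which there are batch sizes $N_n$ and gradients $G_n$, *arbitrary measurable functions of the batch*, such that

$$\|a_n-a\|_1\to0\ \text{ in probability},\qquad \Pr(B_{\min}\le e^{bn})\to1 .$$

Since $d$ is lower semicontinuous in $L^1$, the freedom to approximate $a$ would not lower Zeng's rate. Any reduction comes from dependence.

Theorem 3.1 shows that $\beta(a)=0$ exactly for free regular spectra. For all others it gives a positive lower bound, which also applies to the batch size. It further shows that $\beta(a)<d(a)$ whenever $0<d(a)<\infty$.

**How much of the exponent and of the gain gap survives?** Theorem 4.1 finds the least gain $V$ over all dependent gradients at subexponential slopes. Theorem 4.2 evaluates this gain and $\beta$ to leading order near the flat spectrum. If half of the spectrum equals $1+\varepsilon$ and half equals $1-\varepsilon$, then

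$$\frac{\beta(a)}{d(a)}\longrightarrow1-\frac{64}{9\pi^2}\qquad(\varepsilon\downarrow0).$$

**A least-squares gradient makes the polar step optimal at slope one.** Suppose the weight error of a linear student is an isometry $P$. The squared loss on the batch has gradient $G=PN^{-1}\sum_iv_iv_i^\top$. Criterion (2) below gives $B_{\min}=1$. At $N=2n$ the spectrum is Marchenko–Pastur, with $d(a)=(1-\log2)/2$. An independent gradient with the same singular values would need about $e^{0.153n}$ inputs.

Section 2 turns the problem into one about reweighted sample covariances. Sections 3 and 4 state the results and explain the arguments, and Section 5 discusses their scope. The appendices contain the proofs.

## 2 Which Spectra Can a Reweighted Batch Have?

Put

$$\mathcal P_B=\Big\{p\in\mathbb R^N:\ 0\le p_i\le \frac BN,\ \sum_ip_i=1\Big\},\qquad M_p=n\sum_ip_iv_iv_i^\top .$$

The finite-sample form of the Su–Xu criterion (Zeng, 2026, App. K) reads

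$$P\text{ minimizes }J\quad\Longleftrightarrow\quad nS=M_p\ \text{ for some }p\in\mathcal P_B .\tag{2}$$

For any convex nondecreasing penalty with right slope $B$ at $c>0$, the right side remains necessary for optimality of $cP$. Since $\mathcal P_N$ is the whole simplex, a finite $B_{\min}$ is at most $N$.

Conversely, each positive definite $M_p$ supplies a gradient $M_p/n$ whose polar step is optimal. We must therefore find the possible profiles of $M_p$ when $p$ is chosen after the batch is seen.

**Weights chosen in advance give free regular spectra.** For a finite measure $\nu$ on $[0,\infty)$, let $w_\nu$ be the nonincreasing quantile function of the law whose Cauchy transform $g=g(z)$ satisfies

$$z=\frac1g+R(g),\qquad R(g)=\int\frac{\nu(ds)}{1-sg},\qquad \operatorname{Im}z>0.\tag{3}$$

This is the equation of Marchenko and Pastur (1967). Its solutions are the *free regular* laws of finite mean (Arizmendi, Hasebe and Sakuma, 2013), and $\int w_\nu$ is the mass of $\nu$. Set

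$$\mathcal F=\{w_\nu:\ \nu\text{ is a probability measure on }[0,\infty)\}.$$

For deterministic weights with $\sum_ip_i\delta_{np_i}\to\nu$, the profile $[M_p]$ tends to $w_\nu$ (Lemma A.1). The choice $\nu=\delta_0$ gives the flat spectrum, and $\nu=\delta_{1/2}$ gives the least-squares example. Related rank-one models for freely infinitely divisible laws are due to Benaych-Georges (2005) and Cabanal-Duvillard (2005).

**Many familiar spectra lie outside $\mathcal F$.** A freely infinitely divisible law has at most one atom (Bercovici and Voiculescu, 1993). This excludes every nonuniform block spectrum.

A bounded member of $\mathcal F$ also has fourth free cumulant $\int s^3\nu(ds)\ge0$. The quarter-circle law on $[0,2]$ has moments $\mu,1,8\mu/5,2$, where $\mu=8/(3\pi)$. Its fourth free cumulant is $\mu^2(18/5-5\mu^2)<0$. Thus the spectrum of a square Gaussian gradient is excluded too.

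## 3 The Critical Slope for a Dependent Gradient

Define

$$\mathcal I(a)=\frac12\inf_{w\in\mathcal F}\int w\log\frac wa .$$

**Theorem 3.1 (Dependent threshold).** *Let $a$ be a spectrum.*

1. *For each $0<b<\mathcal I(a)$ there is $\eta>0$ such that the following holds for all large $n$ and every $N$. With probability at least $1-e^{-\eta n^2}$, every gradient with $\|a_n-a\|_1\le\eta$ has $B_{\min}>e^{bn}$. In particular, all of them have $B_{\min}=\infty$ if $N\le e^{bn}$.*
2. *$\mathcal I(a)=0$ if and only if $a\in\mathcal F$. In that case, batches of size $n^2$ admit gradients with $B_{\min}\le n^2$ and $\|a_n-a\|_1\to0$ in probability.*
3. *Suppose $a=\alpha w+(1-\alpha)\phi$, where $0\le\alpha<1$, $w\in\mathcal F$, and $\phi>0$ need not be monotone. Then $\beta(a)\le d(\phi)$.*

*Consequently $\beta\ge\mathcal I$, and $\beta(a)=0$ exactly when $a\in\mathcal F$. Moreover, $\beta(a)<d(a)$ whenever $0<d(a)<\infty$.*

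**Reading the exponent from the spectrum.** Taking $w=1$ in the definition of $\mathcal I$ gives $d(a)$. Zeng's rate measures relative entropy from the flat spectrum, and ours measures it from the nearest free regular spectrum. In particular, choosing weights after seeing a subexponential batch produces no limiting spectrum that weights chosen in advance could not produce.

### Proof outline for Theorem 3.1

For $y,y'\ge0$ put $D(y\|y')=y\log(y/y')-y+y'$, with $D(0\|y')=y'$ and $D(y\|0)=\infty$ for $y>0$. This function is nonnegative, lower semicontinuous and homogeneous of degree one. For vectors, sum over the coordinates. Write $\lambda(M)$ for the eigenvalues in decreasing order.

**Theorem 3.2 (Transport inequality for weighted Wishart spectra).** *Let $t_1\ge\dots\ge t_k>t_{k+1}=0$. Let $X_1,\dots,X_k$ be random vectors in $\mathbb R^n$ such that $(X_1,\dots,X_j)$ has relative entropy $\mathcal H_j<\infty$ with respect to standard Gaussian measure. Let $Z_1,\dots,Z_k$ be independent $N(0,I_n)$ vectors, and put*

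$$A=\sum_jt_jX_jX_j^\top,\qquad W=\sum_jt_jZ_jZ_j^\top .$$

*The two spectra can be coupled so that*

$$\mathbb E\,D(\lambda(W)\|\lambda(A))\le2\sum_j(t_j-t_{j+1})\mathcal H_j .\tag{4}$$

The constant is optimal. For $X_j=cZ_j$, the right side equals $D(\mathbb E\operatorname{tr}W\|\mathbb E\operatorname{tr}A)$, which bounds the left side from below by convexity.

**Selecting an input costs at most $\log N$.** Any rule that selects $j$ distinct vectors from $N$ Gaussian vectors has $\mathcal H_j\le j\log N$. If the weights sum to one, the right side of (4) is then at most $2\log N$. The comparison matrix $W$ has deterministic weights, so its limiting spectrum is free regular. Dividing by $n$ leads to $\mathcal I(a)\le n^{-1}\log N+o(1)$. Appendix C lets the values of the weights depend on the batch as well, and replaces $N$ by $B$.

**Part of the spectrum can be supplied at polynomial cost.** For the upper bound, a few inputs generate $\alpha w$. We align the gradient with their covariance. The remainder $(1-\alpha)\phi$ is independent of the other inputs, so Zeng's sample bound applies to it (Appendix D).

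## 4 The Gain Gap and Exponent That Survive Dependence

### 4.1 The least gain at subexponential slopes

With the convention $0/0=0$, put

$$\Gamma(a)=\inf_{w\in\mathcal F}\Big(\int\frac{a^2}{w}\Big)^{1/2}.$$

We have $\int a^2/w-1=\int(a-w)^2/w\ge\|a-w\|_1^2$, and $\mathcal F$ is closed in $L^1$. Hence $\Gamma(a)>1$ exactly when $a\notin\mathcal F$. The choice $w=1$ gives the population gain $\|a\|_2$.

**Theorem 4.1 (Least gain).** *Let $a$ be a spectrum.*

1. *For each $0<\gamma<\Gamma(a)$ there is $\eta>0$ such that the following holds for all large $n$ whenever $\min(N,B)\le e^{\eta n}$. With probability at least $1-e^{-\eta n^2}$, every gradient with $\|a_n-a\|_1\le\eta$ has $V\ge\gamma$. If $N\le e^{\eta n}$, each such gradient admits an update with*
$$\langle G,Q\rangle\ge\gamma,\qquad \|Qv_i\|_2\le1\ \text{ for all }i.\tag{5}$$
2. *Prescribe uniformly bounded gradient profiles $a_n\to a$ in $L^1$. If $N/n\to\infty$ and $Bn/N\to\infty$, there are dependent gradients with exactly these profiles for which $V\le\Gamma(a)+o(1)$ in probability.*

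For example, both parts apply at $B=n$ and $N=\lceil n^{3/2}\rceil$. The least gain gap $V-1$ over all choices of singular vectors then tends to $\Gamma(a)-1$.

### 4.2 Sharp constants near the flat spectrum

For a finite measure $\sigma$ on $[0,\infty)$, let $\psi_\sigma$ be the nonincreasing quantile function obtained from (3) with

$$R(g)=\int\frac{g}{1-sg}\,\sigma(ds).\tag{6}$$

These are the centered, finite-variance, freely infinitely divisible laws without negative jumps. The standard semicircle law corresponds to $\sigma=\delta_0$.

**Theorem 4.2 (Surviving fraction).** *Let $\xi$ be bounded and nonincreasing, with $\int\xi=0$ and $\|\xi\|_2=1$. Put $a_\varepsilon=1+\varepsilon\xi$ and $\Theta(\xi)=\inf_\sigma\|\xi-\psi_\sigma\|_2^2$. Then*

$$\lim_{\varepsilon\downarrow0}\frac{\beta(a_\varepsilon)}{d(a_\varepsilon)}=\lim_{\varepsilon\downarrow0}\frac{\mathcal I(a_\varepsilon)}{d(a_\varepsilon)}=\lim_{\varepsilon\downarrow0}\frac{\Gamma(a_\varepsilon)-1}{\|a_\varepsilon\|_2-1}=\Theta(\xi).$$

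*Suppose that $\xi$ takes two values, the lower one on a set of measure $\theta$. Then*

$$\Theta(\xi)=1-\frac{64}{9\pi^2}\quad\text{if }\theta=\tfrac12,\qquad\qquad \Theta(\xi)\ge1-\frac{4\theta}{1-\theta}\quad\text{for every }\theta .$$

For equal blocks, the best use of dependence is to align the strong block with the positive half of a semicircular sampling fluctuation. The correlation obtained is $8/(3\pi)$, and Lemma F.1 shows that no other weighting does better. For a small weak block, dependence gives almost no help. Thus Zeng's exponent is lowered for each spectrum with $0<d(a)<\infty$, but not by any universal factor below one.

## 5 Discussion

**Do the obstructions depend on the penalty or on the input radii?** On a subexponential batch they do not. The update in (5) moves no input farther than $P$ does, and this remains true if each $v_i$ is given an arbitrary length. For every nondecreasing penalty with $H(0)=0$, replacing $tP$ by $tQ$ multiplies a positive gain by at least $\gamma$ when $\gamma\ge1$. This covers both the thin-shell and the Gaussian inputs of Zeng (2026).

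In the minimax model of Xu (2026), an adversary chooses any law of directions, and the polar direction becomes optimal for every spectrum. By (5), an adversary restricted to reweighting a subexponential batch cannot achieve this outside $\mathcal F$.

**What remains open?** We determine the zero set of $\beta$ and its leading term near the flat spectrum. For a fixed spectrum outside $\mathcal F$ we have only the two bounds of Theorem 3.1, and we do not claim that $\beta=\mathcal I$. All results use uniform input directions and limiting profiles. They do not detect a vanishing fraction of exceptional singular values, such as Zeng's single weak direction.

## Guide to the Appendices

**Tools (A–B).** Appendix A records the facts from free probability and treats deterministic weights. Appendix B proves Theorem 3.2.

**Thresholds (C–D).** Appendix C proves the lower bound in Theorem 3.1, and Appendix D proves the rest of that theorem.

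**Gains and constants (E–F).** These appendices prove Theorems 4.1 and 4.2.

## A Free Regular Laws and Deterministic Weights

We use the following known results.

**(F1)** A law is freely infinitely divisible exactly when its Cauchy transform solves $z=1/g+R(g)$ with
$$R(g)=\gamma_0+\int\frac{g+s}{1-sg}\,\varsigma(ds)$$
for a real $\gamma_0$ and a finite measure $\varsigma$ on $\mathbb R$. This correspondence is a bijection. The class is weakly closed, and weak convergence within it is equivalent to convergence of $\gamma_0$ together with weak convergence of $\varsigma$ (Bercovici and Voiculescu, 1993; Barndorff-Nielsen and Thorbjørnsen, 2002).

**(F2)** Such a law has finite variance exactly when $\sigma=(1+s^2)\varsigma$ is finite. Its variance is then the mass of $\sigma$, and its centered version has the transform (6) (Maassen, 1992). It has compact support if and only if $\sigma$ does.

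**(F3)** Free regular laws are those given by (3) with $\int(1+s)^{-1}\nu(ds)<\infty$. They are supported on $[0,\infty)$ and form a weakly closed class (Arizmendi, Hasebe and Sakuma, 2013, Thm. 9 and Prop. 24).

**(F4)** Suppose deterministic numbers $s_i$ lie in a fixed compact subset of $(0,\infty)$ and $n^{-1}\sum_is_i\delta_{s_i}\to\nu$ weakly. Then the spectral law of $n^{-1}\sum_is_iZ_iZ_i^\top$ converges in probability to the law of $w_\nu$ (Marchenko and Pastur, 1967).

Letting $z\to-\infty$ in $z-1/g=R(g)$ shows that the mean of a free regular law is the mass of $\nu$. Hence $\mathcal F$ is closed in $L^1$. By (3), the family $\{w_\nu\}$ is preserved by positive dilations and by adding nonnegative constants. The law of $w_\nu$ has $\gamma_0=\int(1+s^2)^{-1}d\nu$ and $\varsigma=s(1+s^2)^{-1}\nu$, so it depends continuously on $\nu$.

Let $\mathcal K$ be the set of nonincreasing functions $c\ge0$ with $\int c\le1$. Give it the metric $\varrho(c,c')=\int\min(1,|c-c'|)$. Convergence in $\mathcal K$ is equivalent to almost everywhere convergence, and to weak convergence of the corresponding laws. Helly's theorem makes $\mathcal K$ compact.

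We also use two matrix facts. First, $\|[M]-[M']\|_1\le\|M-M'\|_*/n$. Second, by interlacing, a perturbation of rank $o(n)$ does not change a limiting spectral law.

**Lemma A.1 (Deterministic weights).** *Let $t_i\ge0$ be deterministic, with $\sum_it_i\le1$ and $\sum_it_i\delta_{nt_i}\to\nu$ weakly on $[0,\infty)$. Then the profiles of $\sum_it_iZ_iZ_i^\top$ and $n\sum_it_iv_iv_i^\top$ converge to $w_\nu$ in $L^1$, in probability.*

*Proof.* Couple $Z_i=\|Z_i\|_2v_i$. Then

$$\frac1n\,\mathbb E\Big\|\sum_it_i(Z_iZ_i^\top-nv_iv_i^\top)\Big\|_*\le\mathbb E\Big|\frac{\|Z_1\|_2^2}n-1\Big|\le\sqrt{2/n},\tag{7}$$

so it suffices to treat the Gaussian sum.

Fix $0<\eta<K$ that are not atoms of $\nu$. The terms with $nt_i>K$ have total rank at most $n/K$. The terms with $nt_i\le\eta$ are close to a scalar matrix, because their sum satisfies

$$\frac1n\,\mathbb E\Big\|\sum t_i(Z_iZ_i^\top-I)\Big\|_F^2=(n+1)\sum t_i^2\le2\eta .$$

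Delete the first group and replace the second by its mean. By (F4), the resulting matrix has the limiting law associated with $\nu([0,\eta])\delta_0+\nu|_{(\eta,K]}$. Let $\eta\downarrow0$ and $K\to\infty$ to obtain weak convergence in probability. The normalized traces converge to $\int w_\nu$, so Scheffé's lemma gives convergence in $L^1$. ∎

**Weights realizing a given $\nu$.** Suppose $\nu=\sum_j\nu_j\delta_{s_j}$ is a probability measure with finite support in $(0,\infty)$. Spread the mass $\nu_j$ equally over $\lceil n\nu_j/s_j\rceil$ inputs. The resulting probability vector $q$ has $O(n)$ nonzero entries, each of size $O(1/n)$, and $\sum_iq_i\delta_{nq_i}\to\nu$. Such measures are weakly dense. A diagonal choice therefore realizes every probability measure on $[0,\infty)$ with at most $n^2$ inputs.

## B The Transport Inequality for Weighted Wishart Spectra

For $\lambda,y\in[0,\infty)^n$, let $\Phi(\lambda,y)$ list the eigenvalues of $\operatorname{diag}(\lambda)+\sqrt y\sqrt y^\top$ in decreasing order. The next lemma says that a rank-one update contracts relative entropy. Its proof combines complex interpolation with exterior powers, the latter as in log-majorization arguments such as that of Araki (1990).

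**Lemma B.1 (Rank-one contraction).** *For $\lambda,\lambda',y,y'\in(0,\infty)^n$,*

$$D(\Phi(\lambda,y)\|\Phi(\lambda',y'))\le D(\lambda\|\lambda')+D(y\|y').$$

*Proof.* For $\zeta\in\mathbb C$ put $\lambda_i(\zeta)=\lambda_i(\lambda_i'/\lambda_i)^\zeta$ and $y_i(\zeta)=y_i(y_i'/y_i)^\zeta$. Let $Y(\zeta)$ be the $n\times(n+1)$ matrix whose only nonzero entries are

$$Y_{ii}=\lambda_i^{1/2}(\lambda'_i/\lambda_i)^{\zeta/2},\qquad Y_{i,n+1}=y_i^{1/2}(y'_i/y_i)^{\zeta/2}.$$

For real $x$, the squared singular values of $Y(x)$ are $\kappa(x)=\Phi(\lambda(x),y(x))$, and they are positive.

Row phases remove the arguments of the last column of $Y(\zeta)$. Column phases then remove those of the diagonal. Thus the singular values of $Y(\zeta)$ depend only on $\operatorname{Re}\zeta$. Apply the three-lines theorem to the exterior power $\wedge^rY(\zeta)$, which is entire and bounded on vertical strips. It shows that

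$$L_r(x)=\log\|{\wedge^r}Y(x)\|_{\rm op}^2=\sum_{i\le r}\log\kappa_i(x)$$

is convex on $\mathbb R$. With $\kappa_{n+1}=0$, the function

$$f(x)=\sum_i\kappa_i(0)\log\kappa_i(x)=\sum_r\big(\kappa_r(0)-\kappa_{r+1}(0)\big)L_r(x)$$

is therefore convex.

Weyl's inequality gives $\kappa_i(x)-\kappa_i(0)=O(x)$. Hence $f(x)-f(0)=\sum_i(\kappa_i(x)-\kappa_i(0))+O(x^2)$. Since $\sum_i\kappa_i(x)=\sum_i(\lambda_i(x)+y_i(x))$, we obtain

$$f'(0)=\sum_i\lambda_i\log\frac{\lambda_i'}{\lambda_i}+\sum_iy_i\log\frac{y_i'}{y_i}.$$

The inequality $f(0)-f(1)\le-f'(0)$ compares the logarithmic terms in the lemma. The linear terms agree by the trace identity. ∎

We also need an inequality of Bobkov and Ledoux (2000), in the form given by Cordero-Erausquin (2017, Prop. 1). Let $U$ be smooth and convex on $\mathbb R^n$, with $\int(1+|s|^2+|\nabla U|^2)e^{-U}ds<\infty$. Let $s$ have density proportional to $e^{-U}$, and let the law of $s'$ have relative entropy $h$ with respect to that of $s$. Then some coupling satisfies

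$$\mathbb E\big[U(s')-U(s)-\nabla U(s)\cdot(s'-s)\big]\le h .$$

If $y$ has independent $\chi_1^2$ coordinates, then $s=\log y$ corresponds to $U(s)=\frac12\sum_i(e^{s_i}-s_i)$. With $y'=e^{s'}$, the inequality becomes

$$\mathbb E\,D(y\|y')\le2h.\tag{8}$$

*Proof of Theorem 3.2.* We couple one vector at a time, following the method of Marton and of Talagrand (1996). Put $A_j=\sum_{i\le j}t_iX_iX_i^\top$. Let $y'_j$ list the squared coordinates of $X_j$ in a measurably chosen, ordered eigenbasis of $A_{j-1}$. Then

$$\lambda(A_j)=\Phi(\lambda(A_{j-1}),t_jy'_j).$$

Let $h_j$ be the relative entropy, with respect to $N(0,I_n)$, of the conditional law of $X_j$ given $X_1,\dots,X_{j-1}$. The chain rule gives $\mathbb Eh_j=\mathcal H_j-\mathcal H_{j-1}$, where $\mathcal H_0=0$. By rotation invariance and data processing, the conditional law of $y_j'$ has relative entropy at most $h_j$ with respect to $(\chi_1^2)^{\otimes n}$.

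At step $j$, draw $X_j$ from its conditional law. Then draw $y_j$, given $y_j'$, from an optimal coupling in (8). These couplings can be chosen measurably in the past (Villani, 2009, Cor. 5.22). Given the past, $y_j$ has law $(\chi_1^2)^{\otimes n}$, so the $y_j$ are independent.

Define $\lambda^{(0)}=0$ and $\lambda^{(j)}=\Phi(\lambda^{(j-1)},t_jy_j)$. By rotation invariance, $\lambda^{(k)}$ has the law of $\lambda(W)$. For $\eta>0$ we have $\Phi(\lambda+\eta\mathbf1,y)=\Phi(\lambda,y)+\eta\mathbf1$. Iterating Lemma B.1 therefore gives, almost surely,

$$D\big(\lambda^{(k)}+\eta\mathbf1\,\big\|\,\lambda(A)+\eta\mathbf1\big)\le\sum_jt_jD(y_j\|y'_j).$$

Let $\eta\downarrow0$ using lower semicontinuity, and take expectations. The right side is at most $2\sum_jt_j(\mathcal H_j-\mathcal H_{j-1})$. Summation by parts gives (4). ∎

## C The Lower Bound for Weights Chosen After the Batch

The next statement allows part of the trace to escape into outlying eigenvalues, as Appendix E requires. Taking $c=a$ and using (2) proves Theorem 3.1(1).

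**Proposition C.1.** *Let $c\in\mathcal K$ be nonzero, put $\bar c=c/\int c$, and let $0<b<\mathcal I(\bar c)$. There is $\eta>0$ such that, for all large $n$ and every $N$, with $B=e^{bn}$,*

$$\Pr\big(\varrho([M_p],c)\le\eta\ \text{ for some }p\in\mathcal P_B\big)\le e^{-\eta n^2}.$$

*Proof.* Otherwise there are widths $n\to\infty$, batch sizes $N_n$ and numbers $\eta_n\to0$ for which the event with $\eta=\eta_n$ has probability at least $e^{-\eta_nn^2}$.

**Fixing the values of the weights.** We use the geometric partition of Birgé (1987). Put $\delta=n^{-1/2}$ and

$$k_0=0,\qquad k_1=\lceil\delta N/B\rceil,\qquad k_{l+1}=\lceil(1+\delta)k_l\rceil\quad(l\ge1).$$

Let $L$ be the last index with $k_L\le N$. Then $L\le1+\log(B/\delta)/\log(1+\delta)=O(n^{3/2})$. Each block size $n_l=k_l-k_{l-1}$ is at least $\delta^2N/B$.

Let $\mathbf u_k$ be the uniform probability vector on the first $k$ indices. The decreasing rearrangement of $p\in\mathcal P_B$ is the convex combination

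$$p^\downarrow=\sum_kk\,(p^\downarrow_k-p^\downarrow_{k+1})\,\mathbf u_k ,\qquad p^\downarrow_{N+1}=0 .$$

Modify it in three steps.

- Drop the terms with $k<k_1$. Their total mass is at most $(k_1-1)B/N\le\delta$.
- Replace $\mathbf u_k$ by $\mathbf u_{k_l}$ when $k_l\le k<k_{l+1}$. Here $\|\mathbf u_k-\mathbf u_{k_l}\|_1=2(1-k_l/k)\le2\delta$.
- Round the $L$ resulting coefficients down to multiples of $\delta/L$.

The result $t$ is nonincreasing, constant on each block, and of mass at most one. It satisfies $\|t-p^\downarrow\|_1\le4\delta$. There are at most $(1+L/\delta)^L=e^{o(n^2)}$ possible results.

By the pigeonhole principle, there are a *deterministic* $t$ and an event $E$ of probability $e^{-o(n^2)}$ with the following property. On $E$, there are disjoint index sets of sizes $n_1,\dots,n_L$ such that giving the $l$th set the weight $t_{k_l}$ produces a profile within $\varrho$-distance $\eta_n+4\delta$ of $c$. On $E$, select the first such tuple in a fixed enumeration.

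**Removing very large weights.** Along a subsequence, $\sum_it_i\delta_{nt_i}$ converges vaguely on $[0,\infty)$ to a measure $\nu$ of mass $\alpha\le1$. Choose $K_n\to\infty$ so slowly that the restrictions to $[0,K_n]$ converge weakly to $\nu$ and $K_n\log(1/\Pr E)=o(n^2)$.

Delete the blocks whose weight exceeds $K_n/n$, as well as all zero weights, and relabel. This changes the matrix by rank at most $n/K_n$. Its profile therefore still tends to $c$, uniformly on $E$. We now have $t_1\le K_n/n$ and $\sum_it_i\to\alpha$.

**Bounding the entropy of the selection.** Multiply every $v_i$ by an independent $\chi_n$ radius, which makes the batch Gaussian. Condition on $E$. List the selected vectors block by block, in an independent uniformly random order within each block, and call them $X_1,X_2,\dots$. As in the generalized random energy model (Derrida, 1985), we count the choices for each initial segment separately.

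Suppose $j$ is the end of a block. For any fixed choice of index sets, the first $j$ listed vectors are independent standard Gaussians before conditioning. Summing over these choices bounds the density of $(X_1,\dots,X_j)$, relative to Gaussian measure, by

$$\frac1{\Pr E}\prod_l\binom N{n_l}\le\frac1{\Pr E}\prod_l\Big(\frac{eN}{n_l}\Big)^{n_l}\le\frac{(enB)^j}{\Pr E}.$$

The products run over the retained blocks up to $j$. Thus $\mathcal H_j\le j\log(enB)+\log(1/\Pr E)$. Only block ends contribute to (4), so Theorem 3.2 gives

$$\mathbb E\int D([W]\,\|\,[A])\le\frac2n\Big(\log(enB)\sum_it_i+\frac{K_n}n\log\frac1{\Pr E}\Big)\longrightarrow2\alpha b .$$

**Passing to the limit.** Lemma A.1 gives $[W]\to w_\nu$ in probability. The radii are independent of $E$ and of the selection, so the estimate (7) gives $[A]\to c$ in probability. By lower semicontinuity and Fatou's lemma,

$$\int D(w_\nu\|c)\le2\alpha b .$$

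If $\alpha=0$, this says $\int c\le0$, which is false. Otherwise $w=w_\nu/\alpha$ belongs to $\mathcal F$, and

$$\int D(w_\nu\|c)=\alpha\int w\log\frac w{\bar c}+D\Big(\alpha\,\Big\|\int c\Big)\ge2\alpha\,\mathcal I(\bar c).$$

This contradicts $b<\mathcal I(\bar c)$. ∎

## D Gradients Constructed from the Batch

*Proof of Theorem 3.1(2).* Pinsker's inequality gives $\mathcal I(a)\ge\frac14\inf_{w\in\mathcal F}\|a-w\|_1^2$. Since $\mathcal F$ is closed, $\mathcal I(a)=0$ forces $a\in\mathcal F$. The converse follows by taking $w=a$.

For $a=w_\nu$, take $N=n^2$ and the weights $q$ constructed after Lemma A.1. Put $p_i=(1-1/n)q_i+1/(nN)$ and $G=M_p/n$. This matrix is almost surely positive definite, and its profile tends to $a$. By (2), $B_{\min}\le N$. ∎

*Proof of Theorem 3.1(3).* Assume $d(\phi)<\infty$. Use the first $n^2$ inputs to form $M_q$ with $[M_q]\to w$. In an ordered eigenbasis of $M_q$, let $T$ be diagonal with entries $n\int_{(i-1)/n}^{i/n}\phi$. Then $\operatorname{tr}T=n$, and Jensen's inequality gives $(\det T)^{-1/2}\le e^{nd(\phi)}$. Define

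$$nG=\alpha M_q+(1-\alpha)T .$$

The diagonal entries of $nG$, read as a step function, converge to $a$ in $L^1$ in probability. Decreasing rearrangement contracts $L^1$ distance, so $a_n\to a$ as well.

Corollary K.1 of Zeng (2026) gives an absolute constant $C$ with the following property. For a fixed $T\succ0$ of trace $n$, the convex hull of at least $Cn^3(\det T)^{-1/2}$ independent projectors $v_iv_i^\top$ contains $T/n$ with probability at least $1/2$.

Take $n$ further groups of $\lceil Cn^3e^{nd(\phi)}\rceil$ inputs. They are independent of $T$. With probability at least $1-2^{-n}$, the hull of the whole batch contains $T/n$, and hence $G$. On that event, $B_{\min}\le N=e^{nd(\phi)+o(n)}$. ∎

**The determinant rate is strictly lowered.** Suppose $0<d(a)<\infty$. Choose $\theta\in(0,1)$ with $a(\theta)>1$. The Marchenko–Pastur profile $w=w_{\delta_{1/\theta}}$ is bounded and vanishes on $(\theta,1)$, so $\int w/a<1$. For small $\alpha>0$, the function $\phi=(a-\alpha w)/(1-\alpha)$ is positive, and

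$$\beta(a)\le d(\phi)=d(a)-\frac\alpha2\Big(1-\int\frac wa\Big)+O(\alpha^2)<d(a).$$

This completes the proof of Theorem 3.1.

## E The Least One-Step Gain

For a probability vector $p$, put $f(p)=n\operatorname{tr}(GM_p^{-1}G^\top)$, with $f(p)=\infty$ if $M_p$ is singular. The trace rearrangement inequality gives

$$f(p)\ge\int\frac{a_n^2}{[M_p]},\tag{9}$$

with equality when $S$ and $M_p$ share an ordered eigenbasis.

*Proof of Theorem 4.1(1).* Fix $\gamma<\gamma'<\Gamma(a)$. By Fatou's lemma, the set

$$\mathcal C=\Big\{c\in\mathcal K:\int a^2/c\le\gamma'^2\Big\}$$

is compact. Each $c\in\mathcal C$ is nonzero. Its normalization $\bar c\ge c$ lies outside $\mathcal F$ by the definition of $\Gamma$, so $\mathcal I(\bar c)>0$.

Proposition C.1 and a finite subcover give an open set $\mathcal U\supset\mathcal C$ and numbers $b,\eta>0$ with the following property. For $B'=e^{bn}$, with probability at least $1-e^{-\eta n^2}$, no $p\in\mathcal P_{B'}$ has $[M_p]\in\mathcal U$.

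Decrease $\eta$ so that $\eta\le b/2$, and so that $\int a'^2/c>\gamma'^2$ whenever $c\in\mathcal K\setminus\mathcal U$ and $\|a'-a\|_1\le\eta$. This is possible, since otherwise compactness and Fatou's lemma would produce a point of $\mathcal C\setminus\mathcal U$. By (9), every gradient under consideration then has $f>\gamma'^2$ on $\mathcal P_{B'}$.

If $N<n$, updates that vanish on the batch have unbounded gain, and we are done. Otherwise $f$ almost surely has a finite minimum $f_*$ on $\mathcal P_{B'}$, attained at a matrix $M_*$. As in the block calculation of Zeng (2026, App. E), take

$$Q=nGM_*^{-1}/\sqrt{f_*},\qquad r_i=\|Qv_i\|_2 .$$

Then $\langle G,Q\rangle=\sqrt{f_*}>\gamma'$. The first-order condition at the minimum reads

$$\sum_ip_ir_i^2=\frac n{f_*}\operatorname{tr}(GM_*^{-1}M_pM_*^{-1}G^\top)\le1\qquad(p\in\mathcal P_{B'}).\tag{10}$$

If $N\le e^{\eta n}$, then $\mathcal P_{B'}$ is the whole simplex, and (5) follows.

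Suppose instead that $B\le e^{\eta n}$. The set $\{i:r_i>1\}$ has fewer than $N/B'$ elements, since otherwise the uniform vector on it would violate (10). Hence some $p\in\mathcal P_{B'}$ equals $B'/N$ on this set. Applying (10) to it gives $(B'/N)\sum_i(r_i-1)_+\le1$. The penalty of $Q$ is therefore at most $B/B'\le e^{-\eta n}$, and $V\ge\gamma$ for large $n$. ∎

*Proof of Theorem 4.1(2).* Fix $0<\delta<1$ and a probability measure $\nu$ with finite support in $(0,\infty)$. Take its weights $q$ from Appendix A, and put $p_i=(1-\delta)q_i+\delta/N=O(1/n)$.

Since $N/n\to\infty$, the matrix $(n/N)\sum_iv_iv_i^\top$ tends to $I$ in operator norm, in probability (Vershynin, 2018, Thm. 4.6.1). Thus $M_p\succeq\delta I/2$ with probability tending to one, and $[M_p]\to(1-\delta)w_\nu+\delta$.

Let $nG$ be positive definite, with profile $a_n$ and the ordered eigenbasis of $M_p$. The vectors $u_i=nGM_p^{-1}v_i$ have norm at most $2\|a_n\|_\infty/\delta$. Hence $p_i\|u_i\|_2\le B/N$ for large $n$. Also $G=\sum_ip_iu_iv_i^\top$. For every $Q$ it follows that

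$$\langle G,Q\rangle\le\sum_ip_i\|u_i\|_2\|Qv_i\|_2\le\sum_ip_i\|u_i\|_2+\frac BN\sum_i(\|Qv_i\|_2-1)_+ .$$

By Cauchy–Schwarz and equality in (9),

$$V^2\le\sum_ip_i\|u_i\|_2^2=f(p)\longrightarrow\int\frac{a^2}{(1-\delta)w_\nu+\delta}$$

in probability. At fixed $\delta$, the limit is continuous in $\nu$ by dominated convergence, and it is at most $(1-\delta)^{-1}\int a^2/w_\nu$. Its infimum over $\delta$ and finitely supported $\nu$ is therefore at most $\Gamma(a)^2$. A diagonal choice finishes the proof. ∎

## F Nearly Flat Spectra and the Semicircle Constant

Every $\psi_\sigma$ is an $L^2$ limit of functions $\psi_{\sigma_K}$ with $\sigma_K$ supported in $[1/K,K]$. Indeed, push $\sigma$ forward by the nearest-point map to that interval. The quantile functions converge almost everywhere by (F1). They have equal $L^2$ norms by (F2), so they converge in $L^2$.

*Proof of the limits in Theorem 4.2.* We have $4d(a_\varepsilon)=\varepsilon^2+O(\varepsilon^3)$ and $\|a_\varepsilon\|_2^2-1=\varepsilon^2$. It therefore suffices to show that $4\mathcal I$, $4\beta$ and $\Gamma^2-1$, evaluated at $a_\varepsilon$, each equal $\varepsilon^2(\Theta(\xi)+o(1))$. Recall that $\mathcal I\le\beta$.

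**Lower bounds.** Let $\Lambda(w,a)$ denote either $2D(w\|a)$ or $(a-w)^2/w$. The infima of $\int\Lambda(w,a)$ over $w\in\mathcal F$ are $4\mathcal I(a)$ and $\Gamma(a)^2-1$, respectively. Suppose that $w_\varepsilon\in\mathcal F$ and that $\varepsilon^{-2}\int\Lambda(w_\varepsilon,a_\varepsilon)$ has a finite limit along a sequence $\varepsilon\downarrow0$.

Both choices satisfy $\Lambda(w,a)\ge(\sqrt w-\sqrt a)^2$. The monotone functions $(\sqrt{w_\varepsilon}-1)/\varepsilon$ are thus bounded in $L^2$. By Helly's theorem, along a subsequence $(w_\varepsilon-1)/\varepsilon$ converges almost everywhere to some $\psi\in L^2$. Taylor expansion and Fatou's lemma bound the limit below by $\|\xi-\psi\|_2^2$.

Each $(w_\varepsilon-1)/\varepsilon$ has a freely infinitely divisible law with $\varsigma$ supported on $[0,\infty)$. By (F1), so does $\psi$. By (F2), $\psi-\int\psi=\psi_\sigma$ for some finite measure $\sigma$ on $[0,\infty)$. Since $\int\xi=0$, we conclude that $\|\xi-\psi\|_2^2\ge\|\xi-\psi_\sigma\|_2^2\ge\Theta(\xi)$.

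**Upper bounds.** Let $\sigma$ be supported in $[1/K,K]$, so that $\psi=\psi_\sigma$ is bounded. Put $\nu=s^{-1}\sigma$, and let $\mu$ be its mass. Comparing (3) with (6) gives $w_\nu=\psi+\mu$. For small $\varepsilon$, the function $1+\varepsilon\psi=\varepsilon w_\nu+(1-\varepsilon\mu)$ belongs to $\mathcal F$. Hence

$$\Gamma(a_\varepsilon)^2-1\le\varepsilon^2\|\xi-\psi\|_2^2+O(\varepsilon^3).$$

We also have $a_\varepsilon=\varepsilon w_\nu+(1-\varepsilon\mu)\phi$, where $\phi=1+\varepsilon(\xi-\psi)/(1-\varepsilon\mu)$. Theorem 3.1(3) with $\alpha=\varepsilon\mu$ gives

$$4\beta(a_\varepsilon)\le4d(\phi)=\varepsilon^2\|\xi-\psi\|_2^2+O(\varepsilon^3).$$

Let $\varepsilon\downarrow0$, and then take the infimum over $\sigma$. ∎

The two-level values require the following extremal bounds. The first uses Coulson's integral formula for the absolute value and a Hopf–Lax comparison.

**Lemma F.1.** *Every $\psi=\psi_\sigma$ satisfies*

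$$\|\psi\|_1\le\frac8{3\pi}\|\psi\|_2,\qquad\psi\ge-2\|\psi\|_2 .$$

*The semicircle law attains equality in the first bound.*

*Proof.* By scaling and approximation, assume that $\sigma$ is a probability measure on $[1/K,K]$. Let $R$ be given by (6). For $0\le t\le1$, let $\Psi_t$ have the law of $\psi_{t\sigma}$, and let $g_t$ be its Cauchy transform. Thus $\Psi_0=0$ and

$$z=1/g_t(z)+tR(g_t(z)).$$

Differentiating in $z$ shows that the right side has nonzero derivative in $g$. By (F1), $g_t(z)$ is jointly continuous, so the implicit function theorem makes it continuously differentiable in $(t,z)$.

For $\operatorname{Im}g<0$, put

$$C(g)=\int\frac{\log(1-sg)+sg}{s^2}\,\sigma(ds),$$

so that $C'=-R$. The inequality $\log|1-\zeta|+\operatorname{Re}\zeta\le|\zeta|^2/2$ gives $\operatorname{Re}C(g)\le|g|^2/2$. We claim that

$$\mathcal L_t(z):=\mathbb E\log(z-\Psi_t)=zg-1-\log g+tC(g)\qquad\text{at }g=g_t(z).$$

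The right side is stationary in $g$ at this point. Both sides therefore have $z$-derivative $g_t(z)$, and both equal $\log z+o(1)$ as $z\to i\infty$. This proves the claim. Stationarity also gives $\partial_t\mathcal L_t=C(g_t)$.

Fix $y>0$, and solve $\dot z_t=-\overline{g_t(z_t)}$ backward in time from $z_1=iy$. The imaginary part increases as $t$ decreases, and the speed is at most $1/y$. The solution thus exists on $[0,1]$. Along it,

$$\frac d{dt}\operatorname{Re}\mathcal L_t(z_t)=\operatorname{Re}C(g_t(z_t))-|g_t(z_t)|^2\le-\tfrac12|\dot z_t|^2 .$$

If the path has length $\ell$, then $|z_0|\le y+\ell$ and $\int_0^1|\dot z_t|^2dt\ge\ell^2$. Since $\mathcal L_0(z)=\log z$, it follows that

$$\tfrac12\,\mathbb E\log(1+\Psi_1^2/y^2)\le k(y):=\max_{\ell\ge0}\Big\{\log(1+\ell/y)-\frac{\ell^2}2\Big\}.$$

The maximizer $\ell\in(0,1)$ satisfies $y=1/\ell-\ell$, and there $k=-\log(1-\ell^2)-\ell^2/2$. Hence

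$$\int_0^\infty k(y)\,dy=\int_0^1y\,\frac{dk}{d\ell}\,d\ell=\int_0^1(1+\ell^2)\,d\ell=\frac43 .$$

The identity $\int_0^\infty\log(1+x^2/y^2)\,dy=\pi|x|$ now gives $\mathbb E|\Psi_1|\le8/(3\pi)$. This is the first absolute moment of the standard semicircle law.

For the second bound, consider $z(g)=1/g+R(g)$ on $(-1,0)$. Its derivative is at most $1-g^{-2}<0$. It tends to $-\infty$ as $g\uparrow0$, and $z(-1)\ge-2$. Its inverse therefore continues the Cauchy transform, as a real analytic function, from a neighborhood of $-\infty$ to all of $(-\infty,-2)$. By Stieltjes inversion, no such continuation crosses the left endpoint of the support. That endpoint is at least $-2$. ∎

*Proof of the two-level values in Theorem 4.2.* If $\theta=1/2$, then $|\xi|=1$. Lemma F.1 gives

$$\|\xi-\psi_\sigma\|_2^2\ge1-\frac{16}{3\pi}\|\psi_\sigma\|_2+\|\psi_\sigma\|_2^2\ge1-\frac{64}{9\pi^2}.$$

Equality holds for the semicircle law with standard deviation $8/(3\pi)$.

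For general $\theta$ we have $\xi=(\theta-\mathbf1_{(1-\theta,1)})/\sqrt{\theta(1-\theta)}$. The second bound of Lemma F.1 gives $\int\xi\psi_\sigma\le2\sqrt{\theta/(1-\theta)}\,\|\psi_\sigma\|_2$. Minimizing the resulting quadratic in $\|\psi_\sigma\|_2$ yields $\Theta(\xi)\ge1-4\theta/(1-\theta)$. ∎
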